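# Two-Point Random Search under Bounded Value Variance: A Smoothness Threshold at $q=4/3$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy function evaluations are needed to reach $\mathbb E\|\nabla f\|\le\varepsilon$ for a nonconvex $f=\mathbb E f_\xi$ on $\mathbb R^d$. The values $f_\xi(x)$ have variance at most $\sigma_0^2$, the gradients are Lipschitz in $L^q$ across $\xi$, and no bound on the gradient variance is assumed. The case $q=1$ is the average smoothness of Chayti et al. [2026] with $L_1=0$, and $q=\infty$ is the setting of MiSTP. Their analysis gives $\mathcal O(d^3\sigma_0^2/\varepsilon^6)$ in both cases.

For methods that evaluate each sample at two points, small $\varepsilon$, and $d\gtrsim\log^2(1/\varepsilon)$, we prove that the minimax complexity is $\Theta(d^{3/2}\varepsilon^{-\max\{4,\,6q/(3q-2)\}})$, up to a polylogarithmic factor at $q=4/3$. The exponent $4$ is therefore attainable exactly when $q\ge4/3$. For $q\ge2$, the method Mi2P is optimal, at the rate $d^{3/2}\sigma_0/\varepsilon^4$. For $q=1$, the rate $\varepsilon^{-6}$ cannot be improved even by evaluating each sample at many points at once. Finally, for $q\ge2$ and $\varepsilon\lesssim d^{-1/4}$, four points per sample give $\Theta(d^{5/4}\sqrt{\sigma_0}/\varepsilon^3)$.

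## 1 Introduction

A zeroth-order method sees only function values, so it is natural to measure its noise by the variance $\sigma_0^2$ of those values. Analyses of gradient-estimation methods usually bound the variance $\sigma^2$ of the stochastic gradients instead. Under that assumption RSGF [Ghadimi and Lan, 2013] needs $\mathcal O(d\sigma^2/\varepsilon^4)$ evaluations.

Stochastic direct search has been analyzed under both conventions. MiSTP [Boucherouite et al., 2024] has complexity $\mathcal O(d^3\sigma_0^2/\varepsilon^6)$ when every component is smooth. Chayti et al. [2026] obtain this rate for their two-point method Mi2P when only the mean is smooth. They improve it to $\mathcal O(d\sigma^2/\varepsilon^4)$ under an $L^1$-average smoothness condition.

That improvement changes two assumptions at once: smoothness becomes stronger, and $\sigma_0$ is replaced by $\sigma$. It leaves open what smoothness of the components achieves by itself. In particular, it does not settle the complexity under the assumptions of MiSTP. We keep the bound on the value variance and let the smoothness range from an $L^1$ average to a per-sample bound.

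**Contributions.** Our results are collected in Table 1. The upper bounds hold in every dimension. The lower bounds hold for all randomized algorithms that draw a fresh sample at each oracle call, when $d\gtrsim\log^2(1/\varepsilon)$. All statements concern small $\varepsilon$ and ordinary smoothness ($L_1=0$).

- **Mi2P is optimal in the setting of MiSTP.** For $q\ge2$, the gradient variance is at most $8\sqrt d\,L\sigma_0$. Mi2P then needs only $\mathcal O(d^{3/2}\sigma_0/\varepsilon^4)$ evaluations, and no two-point method does better.
- **A threshold at $q=4/3$.** For $q<2$ the gradients can be heavy-tailed. We give a two-point method that re-estimates the tails only occasionally. It keeps the exponent $4$ down to $q=4/3$, and it matches our lower bound for every $q$, up to logarithms at the threshold.
- **$L^1$-average smoothness does not improve the exponent.** For $q=1$, the two-point complexity is $\Theta(d^{3/2}\sigma_0^2/\varepsilon^6)$. Any number of points per sample still requires $\Omega(d\sigma_0^2/\varepsilon^6)$ evaluations.
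- **More points per sample.** For $q\ge2$ and $\varepsilon\lesssim d^{-1/4}$, four points give $\Theta(d^{5/4}\sqrt{\sigma_0}/\varepsilon^3)$, and further points do not help.

Table 1: Evaluations needed for $\mathbb E\|\nabla f\|\le\varepsilon$ under bounded value variance, showing only $d$ and $\varepsilon$. The lower bounds require condition (2) below. The last row also requires $\varepsilon\lesssim d^{-1/4}$.

| Smoothness | Points per sample | Chayti et al. [2026] | This paper |
|---|---|---|---|
| $q=1$ | 2 | $\mathcal O(d^3/\varepsilon^6)$ | $\Theta(d^{3/2}/\varepsilon^6)$ |
| $1<q<4/3$ | 2 | $\mathcal O(d^3/\varepsilon^6)$ | $\Theta(d^{3/2}/\varepsilon^{6q/(3q-2)})$ |
| $q=4/3$ | 2 | $\mathcal O(d^3/\varepsilon^6)$ | $\widetilde\Theta(d^{3/2}/\varepsilon^4)$ |
| $4/3<q\le\infty$ | 2 | $\mathcal O(d^3/\varepsilon^6)$ | $\Theta(d^{3/2}/\varepsilon^4)$ |
| $2\le q\le\infty$ | 4 | not treated | $\Theta(d^{5/4}/\varepsilon^3)$ |

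## 2 Related Work

**Zeroth-order lower bounds.** Duchi et al. [2015] determined the two-point rate for convex problems, and our information bound follows their coordinate-wise argument. The closest nonconvex result is that of Xia and Yuan [2026]. They prove $\Omega(d/\varepsilon^4)$ for a smooth mean of Lipschitz components, with arbitrary sample reuse, in dimension $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. Like them, we attach an estimation task to each stage of a chain and simulate the oracle from a prefix of the hidden directions. Their function class constrains neither the value variance nor the smoothness of the components. Those two constraints produce our exponents.

**Hard functions.** Chains of hidden directions come from Carmon et al. [2020], and the device of revealing a direction only through rare samples comes from Arjevani et al. [2023]. Recursive constructions appear in Xia and Yuan [2026] and, in fixed dimension, in Zhou et al. [2026]. Our basic block is a smooth, finite version of the channel of Kornowski and Shamir [2022].

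**Heavy tails.** With a bounded $\kappa$-th moment of the gradient noise, the first-order rate is $\varepsilon^{-(3\kappa-2)/(\kappa-1)}$ [Zhang et al., 2020]. Fradin et al. [2025] combine such noise with weak average smoothness, and El Bakkali et al. [2026] clip scalar differences in the zeroth-order setting. These works assume a gradient moment, whereas we derive one. Our tail index at $q=4/3$ is $8/5$, for which the formula above gives only $\varepsilon^{-14/3}$. That directional moments govern the bias of truncation is known from mean estimation [Catoni and Giulini, 2018].

**Variance reduction.** Our two-point estimator is a multilevel one [Giles, 2008] whose expensive levels are reused, as in Ishikawa [2023]. Here the levels are clipping thresholds. Our four-point method is SPIDER [Fang et al., 2018].

## 3 Algorithmic Framework

We minimize $f=\mathbb E f_\xi$ over $\mathbb R^d$, starting from $x_0=0$, where $f(0)-\inf f\le F_0$. The components are jointly measurable and continuously differentiable in $x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

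### 3.1 Noise and smoothness

**Assumption 3.1** (Bounded value variance)**.** For all $x$, $\mathbb E(f_\xi(x)-f(x))^2\le\sigma_0^2$.

**Assumption 3.2** ($L^q$-average smoothness)**.** For some $q\in[1,\infty]$ and all $x,y$,
$$\big(\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^q\big)^{1/q}\le L\|x-y\|.$$
For $q=\infty$, this means that almost every $f_\xi$ is $L$-smooth.

The first-order Taylor remainder of $f_\xi$ at displacement $h$ has $L^1$ norm at most $L\|h\|^2/2$. Hence $\nabla f_\xi(x)$ is integrable, $\nabla f=\mathbb E\nabla f_\xi$, and $f$ is $L$-smooth.

### 3.2 Oracle

In a *$k$-point call*, the algorithm submits $k$ points and receives the values of $f_\xi$ at them, for one fresh $\xi$. The call costs $k$ evaluations. Mi2P and RSGF use $k=2$.

Let $\mathsf N_k(q)$ be the least evaluation budget with which some randomized algorithm, knowing all parameters, returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on every instance satisfying Assumptions 3.1 and 3.2. Queries may be adaptive, and neither queries nor outputs are restricted. Set
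$$\Gamma=\frac{LF_0}{\varepsilon^2},\qquad \nu=\frac{L\sigma_0}{\varepsilon^2},\qquad \alpha(q)=\max\Big\{1,\frac2{3q-2}\Big\}.\tag{1}$$
The substitution $f_\xi\mapsto(L/\varepsilon^2)f_\xi(\varepsilon\,\cdot/L)$ gives *normalized units*, in which $L=\varepsilon=1$, $\sigma_0=\nu$ and $F_0=\Gamma$.

Our lower bounds assume, for a large absolute constant $C_0$,
$$\nu\ge C_0,\qquad \Gamma\ge C_0\nu^{1/3},\qquad d\ge C_0\log^2(\Gamma\nu).\tag{2}$$
The first two conditions hold for all small enough $\varepsilon$.

### 3.3 From values to gradients

The classical Landau–Kolmogorov inequality bounds a derivative in terms of the function and its second derivative. We need a stochastic version that tracks the dimension.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold. Fix $x$, and put $e=\nabla f_\xi(x)-\nabla f(x)$ and $\gamma=\frac34-\frac1{2q}$. Every random variable $\phi\in[0,1]$ satisfies*
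$$\mathbb E[\phi\|e\|]\le3d^{1/4}\sqrt{L\sigma_0}\,(\mathbb E\phi)^\gamma,\qquad \|\mathbb E[\phi e]\|\le3\sqrt{L\sigma_0}\,(\mathbb E\phi)^\gamma.\tag{3}$$
*If $q\ge2$, then also $\mathbb E\|e\|^2\le8\sqrt d\,L\sigma_0$.*

The proof is in Appendix B. The second bound in (3) does not involve $d$. This is what keeps the dimension factor at $d^{3/2}$ when $q<2$.

## 4 Two-Point Upper Bounds

### 4.1 Mi2P under mean-square smoothness

Mi2P evaluates one minibatch at $x\pm\eta s$, with $s$ uniform on the sphere, and moves to the point with the smaller average. Theorem 4.5 of Chayti et al. [2026] applies under Assumption 3.2 with $q=1$ and gradient variance at most $\sigma^2$. It states that $\mathcal O(dLF_0/\varepsilon^2)$ iterations with batches of size $\mathcal O(\sigma^2/\varepsilon^2)$ give $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\varepsilon$. Lemma 3.3 supplies $\sigma^2=8\sqrt dL\sigma_0$, which gives the following.

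**Corollary 4.1.** *Under Assumptions 3.1 and 3.2 with $q\ge2$, and for $\Gamma,\nu\ge1$, Mi2P needs $\mathcal O(d^{3/2}L^2F_0\sigma_0/\varepsilon^4)$ evaluations.*

### 4.2 Weaker average smoothness

We work in normalized units. Let $\operatorname{clip}_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$ and $\tau_\ell=2^\ell\tau_0$. We split a scalar into levels by
$$\phi_0=\operatorname{clip}_{\tau_0},\qquad \phi_\ell=\operatorname{clip}_{\tau_\ell}-\operatorname{clip}_{\tau_{\ell-1}}\quad(\ell\ge1).$$
For $u\sim\mathcal N(0,I_d)$, one two-point call gives
$$D(x)=\frac{f_\xi(x+\mu u)-f_\xi(x-\mu u)}{2\mu}.$$

**Algorithm 1** Random search with lazy tails

**Require:** top level $K$, threshold $\tau_0$, batch sizes $b_\ell$, periods $m_\ell$, probe radius $\mu$, horizon $T$

For $t=0,\dots,T-1$:

1. For each $\ell\le K$ such that $m_\ell$ divides $t$, reset $\hat G_\ell$ to the average of $b_\ell$ independent copies of $\phi_\ell(D(x_t))\,u$.
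2. Set $\hat g_t=\hat G_0+\Pi\big(\sum_{\ell=1}^K\hat G_\ell\big)$, where $\Pi$ projects onto the centered ball of radius $2\sqrt\nu$.
3. Set $x_{t+1}=x_t-\frac14\hat g_t/\|\hat g_t\|$, with the convention $0/0=0$.

Return one of $x_0,\dots,x_{T-1}$ uniformly at random.

**Theorem 4.2.** *Let $d\ge1$, $q\in[1,\infty]$, $\nu\ge1$ and $\Gamma\ge\nu^{1/3}$. With the parameters of Appendix C.1, Algorithm 1 gives*
$$\mathsf N_2(q)\le C_q\,d^{3/2}\,\Gamma\,\nu^{\alpha(q)}\quad(q\ne4/3),\qquad \mathsf N_2(4/3)\le C\,d^{3/2}\,\Gamma\,\nu\log^4(2\nu),$$
*where $C_q$ depends only on $q$.*

The proof is in Appendix C.1.

**Where the threshold comes from.** The following informal count guides both bounds. Samples that occur with probability $p$ may have curvature $p^{-1/q}$ and values $\nu p^{-1/2}$. Their squared gradient norm may then reach $\sqrt d\,\nu p^{-1/2-1/q}$, so estimating their share of $\nabla f$ costs $d^{3/2}\nu p^{1/2-1/q}$ evaluations.

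That share is $p^{1-1/q}$-Lipschitz, so one estimate lasts for $p^{1/q-1}$ steps. The cost per step is
$$d^{3/2}\,\nu\,p^{3/2-2/q}.$$
For $q>4/3$ the common samples dominate. For $q<4/3$ the rarest samples that can still bias the gradient dominate, and these have $p\approx\nu^{-2q/(3q-2)}$.

## 5 Two-Point Lower Bound

**Theorem 5.1.** *Under condition (2), every $q\in[1,\infty]$ satisfies*
$$\mathsf N_2(q)\ge c\,d^{3/2}\,\Gamma\,\nu^{\alpha(q)}.$$

The proof is in Appendices D and E. Together with Section 4, it gives, under (2),
$$\mathsf N_2(\infty)=\Theta\Big(\frac{d^{3/2}L^2F_0\sigma_0}{\varepsilon^4}\Big),\qquad \mathsf N_2(1)=\Theta\Big(\frac{d^{3/2}L^3F_0\sigma_0^2}{\varepsilon^6}\Big).$$
In particular, the gradient-variance assumption in Theorem 4.5 of Chayti et al. [2026] cannot be replaced by their value-variance assumption.

**Why $d^{3/2}$.** A random linear function with gradient norm $A$ can be flattened beyond radius $A$ with bounded curvature. Its value at any fixed point then has standard deviation of order only $A^2/\sqrt d$. The assumptions therefore allow $A^2\approx\sqrt d\,\nu$. Learning one hidden direction through this noise takes about $dA^2$ two-point calls, and our hard function forces the algorithm to learn about $\Gamma$ directions in turn.

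## 6 More Points per Sample

**Theorem 6.1.** *Assume condition (2), and let $k\ge1$ be arbitrary.*

*(a) If $1\le q\le4/3$, then $\mathsf N_k(q)\ge c\,d\,\Gamma\,\nu^{\alpha(q)}$.*

*(b) Suppose also that $\Gamma\ge C_0d^{1/4}\sqrt\nu$. Then $\mathsf N_k(q)\ge c\,d^{5/4}\Gamma\sqrt\nu$ for every $q$, and $\mathsf N_4(q)\le C\,d^{5/4}\Gamma\sqrt\nu$ for $q\ge2$.*

The upper bound is proved in Appendix C.2 and the lower bounds in Appendix E. By (a), additional points save at most a factor of order $\sqrt d$ when $q<4/3$. By (b), they lower the exponent of $1/\varepsilon$ from $4$ to $3$ in the setting of MiSTP.

## 7 Limitations

The upper bounds use ordinary smoothness and require the problem parameters to be known. The lower bounds carry over to the $(L_0,L_1)$ classes with $L_0=L$, since those classes contain our instances, but they need not be tight when $L_1>0$. Our oracle does not allow a sample to be revisited in a later call.

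We have not determined the logarithmic factor at $q=4/3$, the exact rate for $k=3$, the exact rate for $k\ge4$ with $q<2$, or the rate in constant dimension. We report no experiments.

## 8 Conclusion

Under bounded value variance and condition (2), the two-point complexity has dimension factor $d^{3/2}$ for every $q$, while its dependence on $\varepsilon$ changes at $q=4/3$. Mi2P is already optimal among two-point methods when the components are smooth. Under $L^1$-average smoothness alone, the exponent $6$ belongs to the problem, and no sharper analysis can remove it.

# A Preliminaries

We use the standard inequality for normalized steps [Cutkosky and Mehta, 2020]:
$$\langle a,g/\|g\|\rangle\ge\|g\|-\|g-a\|\ge\|a\|-2\|g-a\|.\tag{4}$$

**Lemma A.1** (Descent)**.** *In normalized units, let $x_{t+1}=x_t-\frac14\hat g_t/\|\hat g_t\|$ and $T=\lceil16\Gamma\rceil$. Suppose that every $t<T$ satisfies*
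$$\mathbb E\langle\nabla f(x_t),\hat g_t/\|\hat g_t\|\rangle\ge\tfrac12\mathbb E\|\nabla f(x_t)\|-\tfrac18.\tag{5}$$
*Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le1$.*

*Proof.* Smoothness gives $\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac18\mathbb E\|\nabla f(x_t)\|+\frac1{16}$. Summing over $t$ bounds the average by $8\Gamma/T+\frac12$. □

We say that $y$ *hits* a unit vector $v$ if $\langle v,y\rangle>\|y\|/4$, and *misses* it otherwise. For fixed $y$ and $v$ uniform on $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives
$$\Pr(y\text{ hits }v)\le e^{-n/32}.\tag{6}$$

**Lemma A.2** (Guessing a direction)**.** *Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $Y$ have law $P_v$ given $v$. Write $v^{\oplus i}$ for $v$ with coordinate $i$ negated, and suppose that $\sum_i\mathrm{KL}(P_v\|P_{v^{\oplus i}})\le I$ for all $v$. Then a list of at most $e^{n/64}$ points computed from $Y$ contains a hit with probability at most $64(I+\log2)/n$.*

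*Proof.* The coordinates of $v$ are independent, so $I(v;Y)\le\sum_iI(v_i;Y\mid v_{-i})$. By convexity of KL, this sum is at most $I$. Under the product of the marginals of $v$ and $Y$, the list contains a hit with probability at most $e^{-n/64}$, by (6). Data processing applied to this event gives $\Pr(\text{hit})\cdot n/64\le I(v;Y)+\log2$. □

# B Proof of Lemma 3.3

Put $h=f_\xi-f$. Let $P$ be the orthogonal projection onto a subspace $V$ of dimension $m$, and let $r>0$. Let $X$ be the average of $P\nabla h$ over the ball of radius $r$ about $x$ in $x+V$.

By the divergence theorem, as in Flaxman et al. [2005],
$$X=\frac mr\,\mathbb E_s[h(x+rs)s],$$
where $s$ is uniform on the unit sphere of $V$. The coordinates of $\sqrt m\,s$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|X\|^2\le(m/r^2)\,\mathbb E_s\,h(x+rs)^2$. Assumptions 3.1 and 3.2 and Minkowski's inequality now yield
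$$\|X\|_{L^2}\le\sqrt m\,\sigma_0/r,\qquad \|Pe-X\|_{L^q}\le2Lr.\tag{7}$$

Since $0\le\phi\le1$, Hölder's inequality gives
$$\mathbb E[\phi\|Pe\|]\le\frac{\sqrt m\,\sigma_0}r(\mathbb E\phi)^{1/2}+2Lr(\mathbb E\phi)^{1-1/q}.$$
The infimum over $r$ is $\sqrt8\,m^{1/4}\sqrt{L\sigma_0}\,(\mathbb E\phi)^\gamma$. Taking $m=d$ proves the first bound in (3). Taking for $V$ a line containing $\mathbb E[\phi e]$ proves the second.

For $q\ge2$, (7) gives $\|e\|_{L^2}\le\sqrt d\,\sigma_0/r+2Lr$. Optimizing over $r$ proves the last claim. □

# C Upper Bounds: Proofs

We use normalized units. Integrating Assumption 3.2 along the probe segment gives
$$\mathbb E\big[\,|D(x)-\langle\nabla f_\xi(x),u\rangle|\,\|u\|\,\big]\le\tfrac\mu2\,\mathbb E\|u\|^3.\tag{8}$$

## C.1 Proof of Theorem 4.2

Assumption 3.2 becomes weaker as $q$ decreases, and $\alpha$ is constant on $[3/2,\infty]$. We may therefore assume $q\le3/2$. Set
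$$\kappa=\frac1{1-\gamma}=\frac{4q}{q+2}\in\Big[\frac43,2\Big),\qquad \tau_0=2\cdot10^4\,d^{1/4}\sqrt\nu,\qquad p_\ell=2^{-\kappa\ell}.$$
Let $G_\ell(x)=\mathbb E[\phi_\ell(\langle\nabla f_\xi(x),u\rangle)u]$. Call $x$ *moderate* if $\|\nabla f(x)\|\le101\sqrt\nu$. Below, $z$ is an independent standard normal variable. Gaussian integration by parts gives
$$\mathbb E_u[\operatorname{clip}_\tau(\langle g,u\rangle)u]=\Pr(|z|\,\|g\|\le\tau)\,g.\tag{9}$$

**Lemma C.1.** *For moderate $x,x'$ and $\ell\ge0$:*

*(a) $\mathbb E\|\phi_\ell(\langle\nabla f_\xi(x),u\rangle)u\|^2\le d\,\tau_\ell^2p_\ell$. For $\ell=0$ this holds at every $x$.*

*(b) If $\ell\ge1$, then $\|G_\ell(x)-G_\ell(x')\|\le4p_\ell^{1-1/q}\|x-x'\|$.*

*(c) $\|\nabla f(x)-\sum_{i\le\ell}G_i(x)\|\le2\sqrt\nu\,p_\ell^\gamma$.*

*Proof.* Write $g=\nabla f_\xi(x)$. By (3), $\mathbb E[\phi\|g\|]\le104\,d^{1/4}\sqrt\nu\,(\mathbb E\phi)^\gamma$. Choosing $\phi=\mathbf 1\{\|g\|>t\}$ gives
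$$\Pr(\|g\|>t)\le\big(\tau_0/(100t)\big)^\kappa.\tag{10}$$
For $\ell\ge1$, let $a_\ell(t)=\mathbb E[(1+z^2)\mathbf 1\{|z|t>\tau_{\ell-1}\}]$. This function is nondecreasing and at most $2$. Since $\mathbb E[(1+z^2)|z|^\kappa]\le4$, (10) implies $\mathbb Ea_\ell(\|g\|)\le p_\ell$.

(a) The case $\ell=0$ follows from $|\phi_0|\le\tau_0$. For $\ell\ge1$, we have $|\phi_\ell(t)|\le\tau_\ell\mathbf 1\{|t|>\tau_{\ell-1}\}$. Given the component $z$ of $u$ along $g$, the mean of $\|u\|^2$ is $z^2+d-1\le d(1+z^2)$. The second moment is thus at most $d\tau_\ell^2\,\mathbb Ea_\ell(\|g\|)$.

(b) The Jacobian of $g\mapsto\mathbb E_u[\phi_\ell(\langle g,u\rangle)u]$ lies between $0$ and $\mathbb E_u[\mathbf 1\{|\langle g,u\rangle|>\tau_{\ell-1}\}uu^\top]$ in the semidefinite order. Its norm is therefore at most $a_\ell(\|g\|)$. Integrating from $g$ to $g'=\nabla f_\xi(x')$ gives
$$\|G_\ell(x)-G_\ell(x')\|\le\mathbb E\big[(a_\ell(\|g\|)+a_\ell(\|g'\|))\,\|g-g'\|\big].$$
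Each $a_\ell$ term has norm at most $2p_\ell^{1-1/q}$ in $L^{q/(q-1)}$. Hölder's inequality finishes the proof.

(c) Let $\phi=\Pr(|z|\|g\|>\tau_\ell\mid g)$, so that $\mathbb E\phi\le p_\ell/100$ by (10). By (9), the vector in question equals $\mathbb E[\phi g]=(\mathbb E\phi)\nabla f(x)+\mathbb E[\phi e]$. By (3) and $\gamma\ge1/4$, its norm is at most $(1.01+3\cdot100^{-1/4})\sqrt\nu\,p_\ell^\gamma\le2\sqrt\nu\,p_\ell^\gamma$. □

**Parameters.** Let $T=\lceil16\Gamma\rceil$, and let $K$ be the least integer with $2\sqrt\nu\,p_K^\gamma\le1/64$. Then $p_K^{-1}\le C\nu^{2q/(3q-2)}$. Put
$$c_\ell=p_\ell^{3/2-2/q}+p_\ell^{1/2-1/q}/\Gamma,\qquad \delta_\ell=\frac{c_\ell^{1/4}}{64\sum_{i=0}^Kc_i^{1/4}},$$
$$b_\ell=\big\lceil d\tau_\ell^2p_\ell/\delta_\ell^2\big\rceil,\qquad m_\ell=\big\lceil\delta_\ell\min\{\sqrt\nu,\ p_\ell^{1/q-1}\}\big\rceil.$$
Note that $m_0=1$. Choose $\mu$ so that the right side of (8) is at most $\min_\ell\delta_\ell$.

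Each $\phi_\ell$ is $1$-Lipschitz. By (8) and Lemma C.1(a), an estimate $\hat G_\ell$ computed at a moderate point $x'$ has conditional expected distance at most $2\delta_\ell$ from $G_\ell(x')$. For $\ell=0$ this holds at every point. We now verify (5).

**Small gradients.** Let $E$ be the event $\|\nabla f(x_t)\|\le100\sqrt\nu$. The current $\hat G_\ell$ was computed at a point $x'$ within $(m_\ell-1)/4$ of $x_t$. On $E$, this point is moderate, and $\|G_\ell(x')-G_\ell(x_t)\|\le\delta_\ell$ by Lemma C.1(b). Bounding $\mathbf 1_E$ by the indicator that $x'$ is moderate, we obtain
$$\mathbb E\big[\mathbf 1_E\|\hat G_\ell-G_\ell(x_t)\|\big]\le3\delta_\ell.$$

On $E$, Lemma C.1(c) shows that $\nabla f(x_t)-G_0(x_t)$ is fixed by $\Pi$. Since $\Pi$ is nonexpansive, Lemma C.1(c) with $\ell=K$ gives
$$\mathbb E\big[\mathbf 1_E\|\hat g_t-\nabla f(x_t)\|\big]\le3\sum_\ell\delta_\ell+\tfrac1{64}=\tfrac1{16}.\tag{11}$$

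**Large gradients.** Condition on the past, and suppose that $\|\nabla f(x_t)\|>100\sqrt\nu$. Let $a=\Pr(|z|\|\nabla f_\xi(x_t)\|\le\tau_0)$. By (9) and (3), $\|G_0(x_t)-a\nabla f(x_t)\|\le3\sqrt\nu$. Hence
$$\mathbb E\|\hat g_t-a\nabla f(x_t)\|\le3\sqrt\nu+2\delta_0+2\sqrt\nu\le6\sqrt\nu.$$

By (3) and Markov's inequality, $\|e\|\le\tau_0/100$ with probability at least $0.98$. Also $\Pr(|z|\le t)\ge0.68\min\{1,t\}$. It follows that $a\ge\frac12\min\{1,\tau_0/\|\nabla f(x_t)\|\}$, and so $a\|\nabla f(x_t)\|\ge50\sqrt\nu$. Applying (4) to the vector $a\nabla f(x_t)$ gives
$$\mathbb E\langle\nabla f(x_t),\hat g_t/\|\hat g_t\|\rangle\ge\|\nabla f(x_t)\|-12\sqrt\nu/a\ge\tfrac12\|\nabla f(x_t)\|.$$
Together with (4) and (11), this proves (5). Lemma A.1 gives the required accuracy.

**Cost.** Since $4^\ell=p_\ell^{-1/2-1/q}$, we have $b_\ell\le Cd^{3/2}\nu\,p_\ell^{1/2-1/q}/\delta_\ell^2$. Since $1-1/q\le\gamma$, we have $p_\ell^{1/q-1}\le C\sqrt\nu$, and therefore $1/m_\ell\le Cp_\ell^{1-1/q}/\delta_\ell$. The number of evaluations is at most
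$$2\sum_\ell b_\ell\Big(1+\frac T{m_\ell}\Big)\le Cd^{3/2}\nu\Gamma\sum_\ell\frac{c_\ell}{\delta_\ell^3}\le Cd^{3/2}\nu\Gamma\Big(\sum_\ell c_\ell^{1/4}\Big)^4.$$

Let $\rho=(4-3q)/(3q-2)$. The first terms of the $c_\ell$ form a geometric sequence with maximum at most $C\nu^{\max\{0,\rho\}}$. This sequence is constant only when $q=4/3$. The second terms increase geometrically, and $\Gamma\ge\nu^{1/3}$ bounds the last of them by $C\nu^{2\rho/3}$.

Thus $(\sum_\ell c_\ell^{1/4})^4$ is at most $C_q\nu^{\max\{0,\rho\}}$ when $q\ne4/3$, and at most $C\log^4(2\nu)$ when $q=4/3$. Finally, $1+\max\{0,\rho\}=\alpha(q)$. □

## C.2 The upper bound in Theorem 6.1(b)

Let $A=d^{1/4}\sqrt\nu$ and $X(x)=\langle\nabla f_\xi(x),u\rangle u$. Then $\mathbb EX(x)=\nabla f(x)$. By Lemma 3.3 and $\mathbb E_u\|\langle g,u\rangle u\|^2=(d+2)\|g\|^2$,
$$\mathbb E\|X(x)\|^2\le3d\big(\|\nabla f(x)\|^2+8A^2\big),\qquad \mathbb E\|X(x)-X(x')\|^2\le3d\|x-x'\|^2.$$

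Take the steps of Lemma A.1, and let $B=200^2$. Every $\lceil A\rceil$ steps, let $\hat g_t$ be the average of $\lceil BdA^2\rceil$ copies of $X(x_t)$. At the other steps, add to $\hat g_{t-1}$ the average of $\lceil BdA\rceil$ copies of $X(x_t)-X(x_{t-1})$.

The errors since the last reset form a martingale. Given the reset point $x'$, the error of $\hat g_t$ therefore has second moment at most $(3\|\nabla f(x')\|^2/A^2+25)/B$. Since $\|\nabla f(x')\|\le\|\nabla f(x_t)\|+A/4$,
$$\mathbb E\|\hat g_t-\nabla f(x_t)\|\le0.01\,\mathbb E\|\nabla f(x_t)\|+0.03.$$

Replace $X(x)$ by $D(x)u$, which uses at most four points per sample. The same martingale bound holds along the resulting trajectory, and by (8) the replacement adds at most $0.03$ for small $\mu$. Then (4) gives (5). The cost is $\mathcal O(dA^2(1+\Gamma/A)+dA\Gamma)=\mathcal O(dA\Gamma)$. □

# D The Hard Function

All functions below have locally Lipschitz gradients, and Hessian bounds hold almost everywhere. We use four auxiliary functions:

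- $\theta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.
- $H(y)=\frac12\|y\|^2$ for $\|y\|\le1$, and $H(y)=\|y\|-\frac12$ otherwise.
- $\omega(y)=\theta(2-\|y\|/20)$, which is $1$ for $\|y\|\le20$ and $0$ for $\|y\|\ge40$.
- $\varphi(y)=4\omega(y)y$, which is bounded by $160$ and is $16$-Lipschitz.

## D.1 A channel

For a unit vector $v$ and $r\ge400$, define $y^\star=(r-\frac34)v$ and
$$z(y)=4r+4-4H(y-rv)-2H(y),\qquad w=H(z_+),\qquad R=H-w,\qquad \chi=\theta(-4R/r-1).$$

**Lemma D.1.**

*(a) $0\le w(y)\le\min\{2\|y\|,2r\}+7$, and $\|\nabla w\|,\|\nabla^2w\|\le C$.*

*(b) If $y$ misses $v$, then $\chi(y)=0$ and $w(y)(1-\omega(y))=0$.*

*(c) $\chi(y)=0$ if $\|y\|\le41$ or $\|y\|\ge3r$. On the ball $\|y-y^\star\|\le3$, we have $\chi=1$ and $\omega=0$, and $R$ is convex with $\nabla R(y^\star)=0$.*

*(d) $\|\nabla R(y)\|\ge\frac12\min\{1,\|y-y^\star\|\}$.*

*(e) $\chi$ and $\sqrt{1-\chi}$ are $(C/r)$-Lipschitz, and $\|\nabla^2\chi\|\le C/r^2$.*

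*Proof.* Write $a=\|y\|$ and $b=\|y-rv\|$. Then $w\le z_+$, and
$$z\le4r+7-4b-2a\le\min\{7+4\langle v,y\rangle-2a,\ 2r+7\}.$$
Together with $\|\nabla z\|,\|\nabla^2z\|\le6$, this proves (a). If $y$ misses $v$, then $z\le7-a$. Thus $R\ge-7$, and $w=0$ when $a\ge7$, which proves (b). The first claim in (c) follows from (a), since $R>-r/4$ in both ranges.

Direct substitution shows that $z\ge1$ when $a\le1$ or $b\le4$. Wherever $z\ge1$,
$$R=3H(y)+4H(y-rv)-4r-\tfrac72.\tag{12}$$
In general, with $\lambda=\min\{z_+,1\}$,
$$\nabla R=(1+2\lambda)\nabla H(y)+4\lambda\nabla H(y-rv).$$
So $R$ is $7$-Lipschitz, $R(rv)=-r-5$, and $\nabla R(y^\star)=0$. These facts and (12) give the rest of (c).

For (d) there are three cases.

- If $b\le1$, then (12) is $4$-strongly convex on this ball, which contains $y^\star$.
- If $b>1$ and $z\ge1$, then $\|\nabla R\|\ge4-3$.
- If $z<1$, then $a,b>1$ and $r<b+a/2$. The unit vectors $\nabla H(y)$ and $\nabla H(y-rv)$ have inner product $(a^2+b^2-r^2)/(2ab)>-\frac12$. Hence $\|\nabla R\|^2\ge\frac34(1+2\lambda)^2$.

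The Lipschitz bounds in (e) hold because $\theta$, $\sqrt{1-\theta}$ and $R$ are Lipschitz. The Hessian of $\chi$ vanishes unless $-r/2\le R\le-r/4$. In that region $w\ge r/4$, so (12) applies and $a\ge r/10$. Also $b\ge r/14$, since $R(rv)<-r$. Thus $\|\nabla^2R\|\le C/r$ there, and $\|\nabla^2\chi\|\le C/r^2$. □

## D.2 A tree of channels

Let $J=2^K$ with $K+1\le\sqrt d/4$. Split $x\in\mathbb R^d$ into blocks $(y_0,\dots,y_K)$. The blocks $y_1,\dots,y_K$ have dimension $\lceil\sqrt d\,\rceil$, and $y_0$ has the remaining dimension $n\ge d/2$.

Take a complete binary tree with $J$ leaves. Number its $M=2J-1$ nodes in order: left subtree, then the node, then right subtree. A node $i$ of height $\ell$ carries a unit *key* $v_i$ in block $\ell$. We say that $x$ hits $i$ if $y_\ell$ hits $v_i$. Set
$$r_\ell=400\cdot2^{3\ell/4},\qquad D_0=320,\qquad D_\ell=2D_{\ell-1}+3r_\ell.$$
Then $D_\ell\le C2^\ell$.

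Each node of height $\ell$ has a function $F_i$ of $(y_0,\dots,y_\ell)$ and an *exit* $x_i^\star$. For a leaf,
$$F_i=\tfrac12\|y_0\|^2-\langle v_i,\varphi(y_0)\rangle,\qquad x_i^\star=4v_i.$$
For an inner node with left and right children $i^-,i^+$, let $w_i,R_i,\chi_i,y_i^\star$ be the channel in $y_\ell$ with parameters $(v_i,r_\ell)$. Write $x'=(y_0,\dots,y_{\ell-1})$ and $\pi_i=\theta(\|x'-x_{i^-}^\star\|-1)$. Define
$$F_i=(1-\chi_i)F_{i^-}+\chi_i(F_{i^+}-D_{\ell-1})+R_i+\pi_i\,\omega(y_\ell)\,w_i,\qquad x_i^\star=(x_{i^+}^\star,y_i^\star).\tag{13}$$
The last term closes the entrance of the channel until the left subtree has been solved. Let $F$ and $x^\star$ be the function and exit of the root.

**Lemma D.2.** *For all keys, $F(0)-\inf F\le CJ$, $F$ is $C$-smooth, and $\|\nabla F(x)\|\ge\frac12\min\{1,\|x-x^\star\|\}$.*

*Proof.* Each step is an induction on the height. Put $B_\ell=\frac12\|y_0\|^2+\sum_{j=1}^\ell H(y_j)$.

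*Gap.* By (13) and $0\le w_i\le3r_\ell$, the function $F_i-B_\ell$ takes values in $[160-D_\ell,160]$. This bounds the gap by $D_K$. It also shows that
$$-2D_{\ell-1}\le F_{i^+}-D_{\ell-1}-F_{i^-}\le0.\tag{14}$$

*Near the exit.* By Lemma D.1(c), within distance $3$ of $x_i^\star$ the function $F_i$ is a sum of convex $C$-smooth functions of separate blocks. Moreover, $\nabla F_i(x_i^\star)=0$.

*Gradient.* For a leaf, the gradient is $y_0-4v_i$ when $\|y_0\|\le20$, and has norm at least $4$ otherwise.

For an inner node, suppose first that $\|y_\ell\|\ge40$. The last term of (13) then has zero gradient. Since $\nabla\chi_i$ is a nonpositive multiple of $\nabla R_i$, (14) gives $\|\nabla_{y_\ell}F_i\|\ge\|\nabla R_i\|$. By Lemma D.1(d), this suffices unless $\|y_\ell-y_i^\star\|<1$. In that case $\nabla_{x'}F_i=\nabla F_{i^+}$, and we add the squares of the two bounds.

Now suppose that $\|y_\ell\|<40$, so that $\chi_i$ vanishes locally. If $\|x'-x_{i^-}^\star\|\le1$, then $\nabla_{y_\ell}F_i=\nabla R_i$, which has norm at least $\frac12$. Otherwise,
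$$\nabla_{x'}F_i=\nabla F_{i^-}+\omega w_i\nabla\pi_i.$$
The second summand is a nonnegative multiple of $x'-x_{i^-}^\star$ and vanishes beyond distance $2$. By convexity near the exit, the two summands have nonnegative inner product. The norm is therefore at least $\|\nabla F_{i^-}\|\ge\frac12$.

*Smoothness.* Let $\Theta_\ell$ and $\Lambda_\ell$ be the suprema of $\|\nabla(F_i-B_\ell)\|$ and $\|\nabla^2F_i\|$ at height $\ell$. From (13), $\Theta_\ell\le\Theta_{\ell-1}+C(1+D_{\ell-1}/r_\ell)$, so $\Theta_\ell\le C2^{\ell/4}$.

On $\{\|y_\ell\|<41,\ \|x'-x_{i^-}^\star\|<3\}$, we have $\chi_i=0$, and $F_{i^-}$ is block-separable. The Hessian there is bounded by an absolute constant.

Outside $\{\|y_\ell\|\le40,\ \|x'-x_{i^-}^\star\|\le2\}$, we have $\pi_i\omega=\omega$. The last two terms of (13) then depend on $y_\ell$ alone. The Hessian is block diagonal apart from the terms that differentiate $\chi_i$. Hence
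$$\Lambda_\ell\le\max\{C,\Lambda_{\ell-1}\}+C\Big(\frac{\Theta_{\ell-1}}{r_\ell}+\frac{D_{\ell-1}}{r_\ell^2}\Big)\le\max\{C,\Lambda_{\ell-1}\}+C2^{-\ell/2}.$$
The increments are summable. □

Define the weight $\lambda_i=\prod_{a<i}\chi_a\prod_{a>i}(1-\chi_a)$, where both products run over the ancestors $a$ of $i$. The weights of the leaves sum to one. Unrolling (13) gives
$$F=B_K-S+\sum_{i\text{ inner}}\lambda_iW_i,\qquad S=\sum_{i\text{ leaf}}\lambda_i\langle v_i,\varphi(y_0)\rangle,\tag{15}$$
where $W_i=-D_{\ell-1}\chi_i-w_i(1-\pi_i\omega(y_\ell))$ for a node of height $\ell$.

**Lemma D.3.** *If functions $h_i(y_0)$ and their first two derivatives are bounded by $U$, then $\sum_{i\text{ leaf}}\lambda_ih_i$ is $CU$-smooth.*

*Proof.* The sum is built by the recursion $h_i=(1-\chi_i)h_{i^-}+\chi_ih_{i^+}$. Its values stay bounded by $U$. By Lemma D.1(e), the gradient bound grows by at most $CU/r_\ell$ at height $\ell$, so it stays below $CU$. The Hessian bound then also grows by at most $CU/r_\ell$ at each height. □

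# E Lower Bounds: Proofs

## E.1 The components

Let $p\in(0,1]$ and $\beta\sim\mathrm{Bernoulli}(p)$. For an independent centered random function $Z$, set
$$F_\xi=F+S-\frac\beta p(S-Z).\tag{16}$$
We use two choices of $Z$, with an amplitude $A\ge1$. All the variables $g$ below are independent standard Gaussians.

**Slow noise**, for $k=2$ and $A^2\ge\sqrt d$. Let $\psi_a(y)=ay/\sqrt{a^2+\|y\|^2}$ and $A_\ell=1+A/r_\ell$. With $g_0\in\mathbb R$ and $g\in\mathbb R^d$, define
$$\Psi(x)=\big(\psi_{A_\ell}(y_\ell/r_\ell)\big)_{\ell=0}^K,\qquad Z(x)=\frac A{\sqrt d}\big(Ag_0+\langle g,\Psi(x)\rangle\big).$$

**Local noise**, for any $k$. With $g_i\in\mathbb R^n$, define
$$Z(x)=\frac A{\sqrt d}\sum_{i\text{ leaf}}\lambda_i(x)\langle g_i,\varphi(y_0)\rangle.$$

In both cases we replace $Z$ by zero if one of its Gaussian vectors has norm above $2\sqrt d$. This event has probability at most $Je^{-d/2}$. It is symmetric, so $\mathbb EF_\xi=F$.

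**Lemma E.1.** *The components (16) have $L^q$-average smoothness at most $\Lambda$ and value variance at most $\Sigma^2$, where:*

- *for slow noise, $\Lambda=Cp^{1/q-1}$ and $\Sigma^2=CA^4/(dp)$;*
- *for local noise, $\Lambda=CAp^{1/q-1}$ and $\Sigma^2=C(1-p+A^2/d)/p$.*

*Proof.* The variance equals $((1-p)S^2+\mathbb EZ^2)/p$, and $|S|\le160$. Both $F$ and $S$ are $C$-smooth, and $\|\beta/p\|_{L^q}=p^{1/q-1}$.

For slow noise, $\|\Psi\|^2\le\sum_\ell A_\ell^2\le CA^2$, because $K+1\le\sqrt d\le A^2$. So $\mathbb EZ^2\le CA^4/d$. The Hessian of $Z$ is block diagonal, and its blocks have norm at most $CA/(A_\ell r_\ell^2)\le C$.

For local noise, $\mathbb EZ^2\le CA^2/d$, and Lemma D.3 shows that $Z$ is $CA$-smooth. □

## E.2 What one call reveals

Define $F_\xi^{(j)}$ from (15) and (16) by making three changes: use untruncated Gaussians, delete all summands indexed by nodes $i>j$, and set $\chi_a=0$ for $a>j$. This function involves only the keys $v_1,\dots,v_j$.

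**Lemma E.2.** *If no truncation occurs and $x$ misses every node $i\ge j$, then $F_\xi(x)=F_\xi^{(j)}(x)$.*

*Proof.* Lemma D.1(b) gives $\chi_a=0$ for every inner node $a\ge j$. If $i>j$ is a leaf, then $i-1$ is an ancestor of $i$, so $\lambda_i=0$.

If $i>j$ is an inner node, then the first block of $x_{i^-}^\star$ is $4v_{i-1}$. Every point within distance $2$ of $4v_{i-1}$ hits $v_{i-1}$. Thus $\pi_i=1$, and $W_i=0$ by Lemma D.1(b). □

From now on, each key is independent and uniform over the normalized sign vectors of its block.

**Lemma E.3.** *Fix a leaf $j$, the earlier keys, and the points of one call. Let $P_v$ be the law of the answer of $F_\xi^{(j)}$ when $v_j=v$. For either noise,*
$$\sum_{i=1}^n\mathrm{KL}(P_v\|P_{v^{\oplus i}})\le\iota:=Cpk/A^2.$$

*Proof.* The key $v_j$ enters only through the term $-(\beta/p)\langle v_j,b(x)\rangle$, where $b(x)=\varphi(y_0)\prod_{a<j}\chi_a$ and the product runs over the ancestors of $j$. Revealing $\beta$ can only increase the divergences. It therefore suffices to prove the bound $Ck/A^2$ given $\beta=1$.

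*Local noise.* Reveal also every $g_i$ with $i\ne j$. The answer is then a function of $P(Ag_j/\sqrt d-v_j)$, where $P$ projects onto the span of the $k$ vectors $b(x)$. The divergences sum to at most $\frac d{2A^2}\cdot\frac4n\operatorname{tr}P\le4k/A^2$.

*Slow noise.* We first show that all $x,\tilde x$ satisfy
$$\|b(x)-b(\tilde x)\|\le C\|\Psi(x)-\Psi(\tilde x)\|.\tag{17}$$
For $a\ge1$, the map $\psi_a$ is the gradient of a convex function whose Hessian is at least $17^{-3/2}I$ on the ball of radius $4$. Hence $\|\psi_a(y)-\psi_a(\tilde y)\|\ge c\min\{1,\|y-\tilde y\|\}$ whenever $\|y\|\le3$.

Each of the functions $\varphi(y_0)$ and $t_a=\sqrt{1-\chi_a}$ is bounded, is $(C/r_\ell)$-Lipschitz in its block $y_\ell$, and is constant for $\|y_\ell\|\ge3r_\ell$. Each is therefore $C$-Lipschitz as a function of the corresponding block of $\Psi$. These blocks are distinct. Finally, on the unit cube the map $t\mapsto\prod_a(1-t_a^2)$ has gradient norm at most $2\|t\|e^{1-\|t\|^2}\le3$. This proves (17).

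Let the two points be $x,\tilde x$, and put $\Delta=\Psi(\tilde x)-\Psi(x)$. Negating coordinate $i$ of $v$ changes $(\langle v,b(x)\rangle,\langle v,b(\tilde x)\rangle)$ by
$$(h_i,\tilde h_i)=\pm2n^{-1/2}\big(b(x)_i,\ b(\tilde x)_i\big).$$
The same change in $(Z(x),Z(\tilde x))$ results from shifting $(g_0,g)$ by $(\sqrt d/A)(\delta_0,\delta)$, where
$$\delta=(\tilde h_i-h_i)\Delta/\|\Delta\|^2,\qquad \delta_0=(h_i-\langle\delta,\Psi(x)\rangle)/A.$$
If $\Delta=0$, then $h_i=\tilde h_i$ and we take $\delta=0$. Since $\|\Psi\|\le CA$, data processing bounds the $i$-th divergence by $(Cd/A^2)(h_i^2+\|\delta\|^2)$. Summing over $i$, and using (17), $\|b\|\le160$ and $n\ge d/2$, gives $C/A^2$. □

## E.3 The costs of the leaves add up

**Proposition E.4.** *Let $d\ge C$. Suppose that an algorithm uses at most $N$ evaluations of (16), where*
$$N\le cJdA^2/p,\qquad \log((N+1)J)\le c\sqrt d.$$
*Then $\mathbb E\|\nabla F(\hat x)\|\ge\frac14$ for some choice of keys.*

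*Proof.* Regard the output as one last submission, consisting of a single point. We couple the real run with a game that uses the same keys, samples and internal randomness, and has phases $j=1,\dots,M$. In phase $j$, a submission is treated as follows.

- If one of its points hits node $j$, the phase ends and the same submission passes to phase $j+1$.
- Otherwise it is answered by $F_\xi^{(j)}$.

The game stops when phase $M$ ends or the output has been answered. Everything that happens before phase $i$ is independent of $v_i$.

*The coupling rarely fails.* Call the game *bad* if a truncation occurs, or if a submission answered in some phase $j$ hits a node $i>j$. By the independence just noted and (6), this has probability at most
$$NJe^{-d/2}+(N+1)Me^{-\sqrt d/32}\le\tfrac14.$$
If the game is not bad, Lemma E.2 shows that it agrees with the real run until it stops. An output within distance $2$ of $x^\star$ hits node $M$. Outside the bad event, such an output therefore forces all the phases to end.

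*Leaf phases are long.* Let $m=d/(2048\iota)$. Call a leaf phase *short* if it is reached and ends after at most $m$ answers. Condition on the state at the start of leaf phase $j$, including the earlier keys and the algorithm's randomness. The key $v_j$ is still uniform.

Imagine answering the next $\lfloor m\rfloor$ calls, or all remaining calls if there are fewer, by $F_\xi^{(j)}$ regardless of hits. Let $Y$ be these answers. If the phase is short, then one of at most $N+1$ points computed from $Y$ hits $v_j$. By the chain rule and Lemma E.3, Lemma A.2 applies with $I=m\iota$. The phase is thus short with probability at most
$$\frac{128}d\Big(\frac d{2048}+\log2\Big)\le\frac18.$$

*Conclusion.* For small $c$, there are at most $N/k\le Jm/2$ calls. If all phases end, then at least $J/2$ leaf phases are short. By Markov's inequality, this has probability at most $\frac14$.

So $\|\hat x-x^\star\|>2$ with probability at least $\frac12$. On that event, $\|\nabla F(\hat x)\|\ge\frac12$ by Lemma D.2. Averaging over the keys finishes the proof. □

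## E.4 Proof of Theorem 5.1 and of the lower bounds in Theorem 6.1

With $\Lambda,\Sigma$ from Lemma E.1, set
$$f_\xi(x)=64\Lambda\,F_\xi\big(x/(8\Lambda)\big).$$
This instance has $L^q$-average smoothness at most $1$, value standard deviation at most $64\Lambda\Sigma$, and gap at most $C\Lambda J$. Its gradient is $8\nabla F$ at the rescaled point.

Suppose that $64\Lambda\Sigma\le\nu$ and $\Gamma\ge C\Lambda$. Let $J$ be the largest power of two with $C\Lambda J\le\Gamma$. The instance is then admissible in normalized units. Proposition E.4 gives $\mathbb E\|\nabla f(\hat x)\|\ge2$ for some keys whenever
$$N\le c\,\frac{\Gamma dA^2}{\Lambda p}.\tag{18}$$

It remains to choose the parameters. Let $c_1$ be a small absolute constant, and let $p_\ast=(c_1\nu)^{-2q/(3q-2)}$.

| Range | Noise | $p$ | $A^2$ | Order of $\Lambda$ | Order of (18) |
|---|---|---|---|---|---|
| $k=2$, all $q$ | slow | $1$ | $c_1\sqrt d\,\nu$ | $1$ | $d^{3/2}\Gamma\nu$ |
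| $k=2$, $q\le4/3$ | slow | $p_\ast$ | $\sqrt d$ | $p_\ast^{1/q-1}$ | $d^{3/2}\Gamma\nu^{2/(3q-2)}$ |
| all $k$, $q\le4/3$ | local | $p_\ast$ | $1$ | $p_\ast^{1/q-1}$ | $d\,\Gamma\nu^{2/(3q-2)}$ |
| all $k$, all $q$ | local | $1$ | $c_1\sqrt d\,\nu$ | $A$ | $d^{5/4}\Gamma\sqrt\nu$ |

We check the requirements, fixing first $c_1$ and then $C_0$.

- In every row $\Lambda\Sigma\le Cc_1\nu$, so $64\Lambda\Sigma\le\nu$ for small $c_1$.
- Since $\nu\ge C_0$, we have $c_1\nu\ge1$. This gives $p_\ast\le1$ and the required lower bounds on $A$.
- For $q\le4/3$, we have $p_\ast^{1/q-1}\le\nu^{1/3}$. Hence $\Gamma\ge C\Lambda$ follows from (2) in the first three rows, and from the hypothesis of Theorem 6.1(b) in the last.
- We have $J\le\Gamma$ and $N\le d^{3/2}\Gamma\nu^2$. The dimension condition in (2) therefore gives $K+1\le\sqrt d/4$ and the remaining hypotheses of Proposition E.4.

The first two rows prove Theorem 5.1. The last two prove the lower bounds in Theorem 6.1. □
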